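\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[shortlabels]{enumitem}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\one}{\mathds{1}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\reach}{\mathsf{reach}}

\title{All or Nothing: Reachability and Controllability of Open Markovian
Quantum Systems with Fast Unitary Control Are NP-Hard}
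\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For open Markovian $n$-level systems with fast and full Hamiltonian control,
given by a list of at most $n^2$ Lindblad terms, we show that it is NP-hard to
tell two extremes apart: either every state can be steered to within trace
distance $n^{-1/22}$ of every other state, or every trajectory, whatever the
control, ends up within that distance of the maximally mixed state. Hence, unless
$\mathrm P=\mathrm{NP}$, no efficient algorithm gives even a crude approximation
of reachable sets or cooling limits for all such systems. Deciding approximate
controllability is NP-hard already for two Lindblad terms. Without any complexity
assumption we also show that, for infinitely many $n$, a test for approximate
controllability by polynomial equations and inequalities must have degree
exponential in $n$ (in $\sqrt n$ for two Lindblad terms). In this sense the Lie
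algebra rank condition has no counterpart for open systems.
\end{abstract}

\section{Introduction}

Noise limits what can be done with a quantum device, but it is also the only means
by which an open-loop controller can change the spectrum of a state. A basic task
of quantum control is therefore to read off from a given noise model which states
can be prepared, and in particular how far the system can be cooled. For closed
systems the corresponding question is settled by the system Lie algebra, and
controllability reduces to a rank condition that can be checked
efficiently~\cite{JS72}. For open Markovian systems Lie algebras only govern
accessibility~\cite{Altafini03,DHKS09}, and the roadmap~\cite[Sec.~2.3]{Koch22}
lists controllability as an open challenge even in finite dimensions.

The prospects look best when all unitaries can be applied quickly compared to the
dissipation. Then only the eigenvalues of the state matter, and they obey a reduced
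control system on the standard simplex~\cite{STK04,RBR18}. Malvetti, vom Ende, Dirr
and Schulte-Herbr\"uggen~\cite{MEDS} put this reduction on a rigorous footing. They
characterized asymptotic coolability by common eigenvectors of the Lindblad terms
and stabilizability by simultaneous triangularizability, and they related
approximate controllability to common invariant subspaces. They also point out that
reachable sets and sets of stabilizable states are difficult to compute. Explicit
solutions of reachability and cooling problems are known for small systems, see,
e.g., \cite{Malvetti24,ALP26}, and the best steady states under time-independent
Hamiltonians were studied in~\cite{SGB13}. Is there a general method which finds
the reachable set at least roughly? Is there a rank condition for controllability?

We show that both answers are negative, the first one unless
$\mathrm P=\mathrm{NP}$. The obstacle is not numerical precision: it is hard to
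decide whether the reachable set is nearly the whole state space or nearly a single
point. Our statements concern the worst case. Complexity is measured in the
dimension $n$ of the Hilbert space, with all matrices written out, so the
exponential growth of $n$ in many-body systems plays no role.

Hardness of controllability has precedents for other classes of nonlinear
systems~\cite{Sontag88,Kawski90}. In the quantum setting, Bondar and
Pechen~\cite{BP20} obtained undecidable and NP-hard control problems by restricting
the available controls. Here the controller has every Hamiltonian at its disposal,
so the whole difficulty must be encoded in a fixed dissipator. Other hardness
results on Lindblad generators concern their identification~\cite{CEW12} and
decoherence-free subspaces of local models~\cite{Borras26}.

Our starting point is the known NP-hardness of bilinear equations~\cite{BFS99}.
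Gaubert and Qu~\cite{GQ17} cast it as hardness of strict positivity for completely
positive maps, and versions with an inverse polynomial gap are familiar from
separability testing~\cite{BT09}. The main new step is a dissipator that amplifies
such a small gap into a nearly maximal one, against all time-dependent controls.
It exploits a principle from algorithmic cooling~\cite{SMW05}: a level can only be
emptied further if a colder level is at hand.

\section*{Outline and Main Results}

Section~\ref{sec:tools} recalls what we need from~\cite{MEDS} and prepares two
lemmas. Section~\ref{sec:reach} contains the main result, the All-or-Nothing
Theorem~\ref{thm:main}, and its consequence for cooling with time-dependent or
time-independent Hamiltonians (Cor.~\ref{cor:cooling}). In
Section~\ref{sec:control} we show that approximate controllability can express any
system of homogeneous bilinear equations (Thm.~\ref{thm:universal}). This yields
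NP-hardness for two Lindblad terms (Cor.~\ref{cor:two}) and the degree bound which
excludes rank conditions (Thm.~\ref{thm:degree}). For plain rate equations the
problem turns out to be NP-complete (Prop.~\ref{prop:rate}).
Table~\ref{tab:summary} collects the results.

\section{Tools and Methods}\label{sec:tools}

We consider the bilinear control system
\begin{equation}\label{eq:B}\tag{\sf B}
\dot\rho(t)=-\Big(\iu\sum_j u_j(t)\ad_{H_j}+L\Big)(\rho(t))
\end{equation}
on the density matrices of size $n$. The controls $u_j$ are locally integrable and
not subject to any bound, and the $\iu H_j$ generate at least $\mathfrak{su}(n)$.
All results hold for every such choice of control Hamiltonians. Our examples have
no drift Hamiltonian, so the Kossakowski--Lindblad generator is
\[
-L(\rho)=\Phi(\rho)-\tfrac12\big(\Phi^*(\one)\rho+\rho\,\Phi^*(\one)\big),
\qquad \Phi(\rho)=\sum_{k=1}^rV_k\rho V_k^*.
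\]
The $V_k$ are the \emph{Lindblad terms}, and we call $\Phi$ the \emph{jump map}.
We write $\dist(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$ for the trace distance and
$\reach(\rho_0,T)$ for the set of states reachable from $\rho_0$ at time $T$. The
union of these sets over $T\geq0$ is $\reach(\rho_0)$. The system is
\emph{approximately controllable} if $\reach(\rho_0)$ is dense for every $\rho_0$.
The orthogonal projection onto a subspace $S$ is $P_S$, and $P^\perp=\one-P$.

\subsection{Reduced Control System and Lazy Subspaces}

For a unitary $U$ with columns $u_1,\dots,u_n$ put
$J_{ij}(U)=\langle u_i|\Phi(|u_j\rangle\langle u_j|)|u_i\rangle$ and
$-L_U=J(U)-\diag(J(U)^\top\e)$, where $\e=(1,\dots,1)^\top$. Thus $-L_U$ generates
the Markov chain which jumps from $j$ to $i$ at rate $J_{ij}(U)$. The reduced
control system on the standard simplex is
\begin{equation}\label{eq:R}\tag{\sf R}
\dot\lambda(t)=-L_{U(t)}\lambda(t).
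\end{equation}
A subspace is \emph{lazy} if it is invariant under all $V_k$. We use the following
two results of~\cite{MEDS}.

\begin{proposition}[{\cite[Prop.~4.1]{MEDS}}]\label{prop:lift}
Let $T>0$. The closure of $\reach(\rho_0,T)$ is invariant under unitary
conjugation. If $\lambda$ solves~\eqref{eq:R} and $\lambda(0)$ lists the
eigenvalues of $\rho_0$, then this closure contains $\diag(\lambda(T))$.
\end{proposition}

\begin{proposition}[{\cite[Prop.~3.5, Thm.~4.7, Props.~4.20 \& 4.21]{MEDS}}]
\label{prop:lazy}
If~\eqref{eq:B} is approximately controllable, then
\begin{enumerate}[(i)]
\item the $V_k$ have a common eigenvector which is not a common eigenvector of the
$V_k^*$, and
\item there is a lazy subspace of each dimension $d=1,\dots,n$.
\end{enumerate}
Conversely, \eqref{eq:B} is approximately controllable if (i) holds and for each
$d=2,\dots,n$ there is a lazy subspace of dimension $d$ on which some $V_k$ is not
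a multiple of the identity.
\end{proposition}

\subsection{Spectral Excess}

To bound what arbitrary controls can achieve we track the \emph{excess} of a state
over a threshold $\theta>0$,
\[
\Psi_\theta(\rho)=\tr(\rho-\theta\one)_+ ,
\]
where $(\cdot)_+$ is the positive part. Note that
$\Psi_{1/n}(\rho)=\dist(\rho,\one/n)$.

\begin{lemma}\label{lem:excess}
Let $\dot\rho=-(\iu\ad_{H(t)}+L)(\rho)$ with $H$ any locally integrable
Hamiltonian, and let $P$ be the spectral projection of $\rho=\rho(t)$ for
$(\theta,\infty)$. Then $\Psi_\theta(\rho(t))$ is absolutely continuous, and its
derivative equals, almost everywhere,
\begin{equation}\label{eq:flow}
F_\theta(\Phi):=\tr\big(P\,\Phi(\rho)\big)-\tr\Phi(\rho P)
=\tr\big(P\,\Phi(\rho P^\perp)\big)-\tr\big(P^\perp\Phi(\rho P)\big).
\end{equation}
This expression is additive in $\Phi$, and for every completely positive $\Phi$,
\begin{equation}\label{eq:flow-bound}
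F_\theta(\Phi)\leq\theta\tr\big(P\,(\Phi(\one)-\Phi^*(\one))\big)
-\tr\big(P^\perp\Phi((\rho-\theta\one)_+)\big).
\end{equation}
\end{lemma}

\begin{proof}
The function $\Psi_\theta(\rho)$ is the maximum of $\tr(Q(\rho-\theta\one))$ over
all projections $Q$, so it is Lipschitz. Fix a time $t$ at which $\rho$ and
$\Psi_\theta(\rho)$ are differentiable, and keep $P$ fixed. The function
$s\mapsto\Psi_\theta(\rho(s))-\tr(P(\rho(s)-\theta\one))$ is non-negative and
vanishes at $s=t$. Hence the derivative in question is $\tr(P\dot\rho)$. As $P$
commutes with $\rho$, the Hamiltonian drops out and we obtain~\eqref{eq:flow}.
For~\eqref{eq:flow-bound} insert
$\rho=\theta\one+(\rho-\theta\one)_+-(\theta\one-\rho)_+$ into~\eqref{eq:flow}.
The first two summands give the right-hand side of~\eqref{eq:flow-bound}, and the
third gives $-\tr(P\,\Phi((\theta\one-\rho)_+))\leq0$.
\end{proof}

\subsection{Bilinear Equations}

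By a \emph{formula} we mean a list of distinct three-element subsets (clauses) of
$\{1,\dots,m-1\}$, where $m\geq4$. It is \emph{satisfiable} if there are signs
$s_1,\dots,s_{m-1}\in\{\pm1\}$ such that exactly one sign in each clause is
positive. Deciding this is the NP-complete problem monotone one-in-three
\textsc{sat}~\cite{Schaefer78,GJ79}.

\begin{lemma}\label{lem:gap}
From a formula one can compute in polynomial time matrices
$B_1,\dots,B_t\in\R^{m\times m}$, $t\leq m^3$, with entries in
$\{0,\pm\frac1{2m^2}\}$ and $\sum_\ell B_\ell^*B_\ell\leq\one$, such that
\[
\min_{x,y\in\C^m,\ \|x\|=\|y\|=1}\ \sum_{\ell=1}^t|\langle y|B_\ell|x\rangle|^2
\]
is zero if the formula is satisfiable, and at least $1/(400m^6)$ otherwise.
\end{lemma}

Statements of this kind are known~\cite{BFS99,GQ17,BT09}. Since we need explicit
constants, a proof is included in Appendix~\ref{app:gap}.

\section{Reachability and Coolability}\label{sec:reach}

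\begin{theorem}[All-or-Nothing Theorem]\label{thm:main}
There is a polynomial-time algorithm which turns a formula into a dimension $n$ and
at most $n^2$ Lindblad terms, whose entries are fractions with numerators and
denominators of modulus at most $n$, such that the following holds with
$\varepsilon=n^{-1/22}=1/(400m^6)$.
\begin{enumerate}[(i)]
\item\label{it:all} If the formula is satisfiable, then for all states
$\rho_0,\sigma$ and all $T\geq n^2$ there is $\rho\in\reach(\rho_0,T)$ with
$\dist(\rho,\sigma)\leq\varepsilon$.
\item\label{it:nothing} If it is not satisfiable, then every solution
of~\eqref{eq:B} satisfies $\dist(\rho(T),\one/n)\leq\varepsilon$ for all
$T\geq n$. If $\rho(0)=\one/n$, this holds for all $T\geq0$.
\end{enumerate}
In particular it is NP-hard to distinguish systems that behave as in~\ref{it:all}
from those that behave as in~\ref{it:nothing}.
\end{theorem}

We first describe the generator and then treat the two cases in turn.

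\subsection{The Generator}

Take $B_1,\dots,B_t$ from Lemma~\ref{lem:gap} and set
\[
a=400m^6,\qquad q=2m+1,\qquad n=a^{22},\qquad \gamma=a^{-8}.
\]
Then $\varepsilon=1/a$ and $a\geq64q^2$. Split the standard basis so that
\[
\C^n=X\oplus Y\oplus\C z\oplus D,\qquad \dim X=\dim Y=m,\qquad \dim D=n-q.
\]
We call $G=X\oplus Y$ the \emph{core} and $D$ the \emph{dump}. Regard each $B_\ell$
as a map from $X$ to $Y$ which vanishes on $X^\perp$, and put
$R=\gamma|z\rangle\langle z|+P_D$. The jump map is
$\Phi=\Phi_1+\Phi_2+\Phi_3+\Phi_4$ with
\begin{align*}
\Phi_1(\rho)&=\gamma\sum_\ell B_\ell\rho B_\ell^*+\tr(P_Y\rho)P_X
 +\gamma\tr(P_X\rho)P_X+\gamma\tr(P_Y\rho)P_Y &&\text{(core)},\\
\Phi_2(\rho)&=\gamma^2\tr(P_G\rho)\,|z\rangle\langle z| &&\text{(leak)},\\
\Phi_3(\rho)&=\tr(R\rho)\,\one/n &&\text{(reset)},\\
\Phi_4(\rho)&=a^4\sum_{|i\rangle\in D}|i\rangle\langle i|\rho|i\rangle\langle i|
 &&\text{(dephasing)}.
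\end{align*}
For diagonal $Q,Q'\geq0$, the map $\rho\mapsto\tr(Q\rho)Q'$ has the Lindblad terms
$(Q'_{ii}Q_{jj})^{1/2}|i\rangle\langle j|$. So $\Phi$ is given by
$t+3m^2+2m+n(n-2m)+n-q\leq n^2$ terms. As $\gamma$ and $n$ are even powers of $a$,
their entries are of the form claimed in the theorem.

The idea is the following. Population leaks from the core to $z$, and from there it
is spread over the large dump, from which it returns to a given level only at rate
$1/n$. A controller can rescue the population of $z$ by moving it to $Y$, which
decays quickly into $X$. This requires a nearly empty level in $Y$, that is, a
vector $y$ which receives no flow from the heavily occupied vector $x\in X$. Such a
pair is a solution of the bilinear equations. Roughly speaking, the loss rate of
the core is $\gamma^3$ if a solution exists and $\gamma^2$ if not, and the return
rate $1/n$ lies between the two.

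\subsection{Reaching Every State}

Assume that the formula is satisfiable, and choose unit vectors $x\in X$, $y\in Y$
with $\langle y|B_\ell|x\rangle=0$ for all $\ell$. Extend them to orthonormal bases
$x,x_2,\dots,x_m$ of $X$ and $y,y_2,\dots,y_m$ of $Y$. Let $U$ be the unitary whose
columns are, in this order, the vectors of the four classes
\[
C_0=\{x\},\quad
C_1=\Big\{\frac{x_i\pm y_i}{\sqrt2}:2\leq i\leq m\Big\},\quad
C_2=\Big\{\frac{y\pm z}{\sqrt2}\Big\},\quad
C_3=\{|i\rangle:|i\rangle\in D\}.
\]

\begin{lemma}\label{lem:chain}
The chain generated by $-L_U$ has a unique stationary distribution $\pi$. It
satisfies $\pi_1\geq1-12q/a^2$, and
$\frac12\|e^{-TL_U}\lambda-\pi\|_1\leq e^{-T/n}$ for every probability vector
$\lambda$ and all $T\geq0$.
\end{lemma}

\begin{proof}
The definition of $\Phi$ gives the following bounds on the jump rates.
\begin{enumerate}[(a)]
\item Each vector of $C_1\cup C_2$ has weight $\frac12$ on $Y$ and so jumps to $x$
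at rate at least $\frac12$. Each vector of $C_3$ jumps to $x$ at rate $1/n$.
\item The total rate out of $x$ is at most $\gamma(m+1)+\gamma^2\leq q\gamma$.
\item The rate from $x$ to $C_2$ is
$\gamma\sum_\ell|\langle y|B_\ell|x\rangle|^2+\gamma^2=\gamma^2$. The rate from a
vector of $C_1$ to $C_2$ is at most
$\frac\gamma2+\frac\gamma2+\gamma^2\leq2\gamma$.
\item There are no jumps from $C_0\cup C_1$ to $C_3$. The rate from a vector of
$C_2$ to $C_3$ is at most $\gamma$.
\end{enumerate}
By (a) we can write $-L_U=M+\frac1n(e_1\e^\top-\one)$, where $M$ again generates a
Markov chain. On vectors with zero sum this gives $e^{-TL_U}=e^{-T/n}e^{TM}$, which
proves uniqueness and the convergence estimate.

Let $p_j$ be the mass of $C_j$ under $\pi$. In the stationary state the flows
across any cut balance. Cutting after $C_0$, after $C_1$ and after $C_2$ yields
\[
\tfrac12(p_1+p_2)\leq q\gamma,\qquad
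\tfrac12p_2\leq\gamma^2+2\gamma p_1,\qquad
\tfrac1np_3\leq\gamma p_2 .
\]
Hence $p_1+p_2\leq2q\gamma$, then $p_2\leq10q\gamma^2$, and finally
$p_3\leq10qn\gamma^3=10q/a^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}~\ref{it:all}]
We cool to an almost pure state and then let the dephasing create the desired
spectrum. Discard the $q$ smallest eigenvalues of $\sigma$ and renormalize. This
changes $\sigma$ by at most $q/n$ in trace distance and leaves a probability vector
$\mu$, which we index by the basis of $D$. Put
$\psi=\sum_i\sqrt{\mu_i}\,|i\rangle\in D$ and $\tau=a^{-2}$. By
Lemma~\ref{lem:chain} and Proposition~\ref{prop:lift}, the closure of
$\reach(\rho_0,T-\tau)$ contains a state $\rho'$ with
\[
\dist(\rho',|\psi\rangle\langle\psi|)\leq12q/a^2+e^{-(T-\tau)/n}.
\]
Now switch off the controls for the time $\tau$. The dephasing alone would take
$|\psi\rangle\langle\psi|$ to
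\[
e^{-a^2}|\psi\rangle\langle\psi|+(1-e^{-a^2})\sum_i\mu_i|i\rangle\langle i|.
\]
Since $(\Phi_1+\Phi_2+\Phi_3)^*(\one)\leq q\one$, the rest of the generator maps
states to matrices of trace norm at most $2q$. By Duhamel's formula it changes the
outcome by at most $q\tau$ in trace distance. The evolution contracts trace
distances, so some unitary conjugate of $e^{-\tau L}(\rho')$ lies within
\[
\frac{12q}{a^2}+e^{-(T-\tau)/n}+e^{-a^2}+\frac q{a^2}+\frac qn
\leq\frac{16q}{a^2}<\varepsilon
\]
of $\sigma$. By Proposition~\ref{prop:lift} this conjugate belongs to the closure
of $\reach(\rho_0,T)$. As the last inequality is strict, the claim follows.
\end{proof}

\subsection{Reaching Nothing}

Now assume that the formula is not satisfiable. By Lemma~\ref{lem:gap} we have
$\sum_\ell B_\ell\omega B_\ell^*\geq\frac1a\tr(P_X\omega)P_Y$ for every
$\omega\geq0$ of rank one, and hence for every $\omega\geq0$. Together with the
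other three summands of $\Phi_1$ this gives
\begin{equation}\label{eq:core}
\Phi_1(\omega)\geq\frac\gamma a\tr(P_G\omega)P_G,\qquad
\tr\Phi_1(\omega)\leq2m\tr(P_G\omega)\qquad\text{for all }\omega\geq0 .
\end{equation}
Our Lyapunov function combines two thresholds:
\[
\Psi=\Psi_\theta+\Psi_{1/n},\qquad\theta=a^{-11}.
\]
The first summand detects the flow from the core into $z$ while $z$ is nearly
empty. The second detects the flow from $z$ into the dump when it is not.

Fix a state $\rho$, let $P$ be its spectral projection for $(\theta,\infty)$, and
abbreviate
\[
g=\tr(P_G\,\rho P),\qquad \zeta=\langle z|P|z\rangle\in[0,1],\qquad
\Delta=(\rho-\one/n)_+ .
\]

\begin{lemma}\label{lem:upper}
It holds that
\[
F_\theta(\Phi)\leq\tr(P_GP^\perp)\Big(q\theta-\frac{\gamma g}a\Big)
-\gamma^2g\,(1-\zeta)+\gamma^2q\theta+\frac qn .
\]
\end{lemma}

\begin{proof}
We treat the four parts of $\Phi$ separately, using
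$\rho P^\perp\leq\theta P^\perp$ and $\rho P\geq\theta P\geq P/n$. For the core,
\eqref{eq:core} gives
\[
\tr(P\,\Phi_1(\rho P^\perp))\leq q\theta\tr(P_GP^\perp),\qquad
\tr(P^\perp\Phi_1(\rho P))\geq\frac{\gamma g}a\tr(P_GP^\perp).
\]
For the leak,
\[
F_\theta(\Phi_2)=\gamma^2\tr(P_G\,\rho P^\perp)\,\zeta-\gamma^2g\,(1-\zeta)
\leq\gamma^2q\theta-\gamma^2g\,(1-\zeta).
\]
For the reset, the first expression in~\eqref{eq:flow} and $0\leq R\leq\one$ give
\[
F_\theta(\Phi_3)=\frac{\tr(R\rho)\tr P}n-\tr(R\rho P)
\leq\frac{\tr((\one-R)P)}n\leq\frac qn .
\]
Finally $\Phi_4(\one)=\Phi_4^*(\one)$, so $F_\theta(\Phi_4)\leq0$
by~\eqref{eq:flow-bound}.
\end{proof}

\begin{lemma}\label{lem:lower}
It holds that $F_{1/n}(\Phi)\leq q^2/n-\tr(\Delta)\tr(R\Delta)$.
\end{lemma}

\begin{proof}
Let $Q$ be the spectral projection of $\rho$ for $(1/n,\infty)$. We estimate the
two terms in~\eqref{eq:flow-bound}. Since
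$\Phi_3(\one)-\Phi_3^*(\one)=\frac{\tr R}n\one-R\leq\one-R$, we have
\[
\tr\big(Q(\Phi(\one)-\Phi^*(\one))\big)
\leq\tr\Phi_1(\one)+\tr\Phi_2(\one)+\tr(\one-R)\leq4m^2+2m+q=q^2 .
\]
Moreover
$\tr(Q^\perp\Phi(\Delta))\geq\tr(Q^\perp\Phi_3(\Delta))=\tr(R\Delta)\tr(Q^\perp)/n$.
It remains to note that $(\one/n-\rho)_+\leq Q^\perp/n$, and therefore
$\tr(Q^\perp)/n\geq\tr(\one/n-\rho)_+=\tr\Delta$.
\end{proof}

\begin{lemma}\label{lem:decay}
If $\Psi(\rho)>1/a$, then $F_\theta(\Phi)+F_{1/n}(\Phi)\leq-2/n$.
\end{lemma}

\begin{proof}
As $\Psi_\theta\leq\Psi_{1/n}$, the assumption implies $\tr\Delta>\frac1{2a}$. We
have $\gamma^2q\theta+(q+q^2)/n\leq a^{-21}$, so by the two preceding lemmas the
sum is at most $a^{-21}+E$, where
\[
E=\tr(P_GP^\perp)\Big(q\theta-\frac{\gamma g}a\Big)-\gamma^2g\,(1-\zeta)
-\frac{\tr(R\Delta)}{2a}.
\]
It suffices to show $E\leq-\frac14a^{-20}$, because
$a^{-21}-\frac14a^{-20}\leq-2a^{-22}$.

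First let $g\geq\frac1{4a}$. Then $\gamma g/a\geq\frac14a^{-10}\geq q\theta$, so
the first term of $E$ is non-positive. From
$\Delta\geq(\theta-\frac1n)P\geq\frac\theta2P$ we get
$\tr(R\Delta)\geq\frac12\gamma\theta\zeta$. Thus
\[
E\leq-\tfrac14a^{-17}(1-\zeta)-\tfrac14a^{-20}\zeta\leq-\tfrac14a^{-20}.
\]

Now let $g<\frac1{4a}$. Then
$\tr(P_G\Delta)\leq\tr(P_G\rho)\leq g+q\theta\leq\frac3{8a}$. Since
$R\geq\gamma P_G^\perp$, it follows that $\tr(R\Delta)\geq\frac\gamma{8a}$. Thus
\[
E\leq q^2\theta-\frac\gamma{16a^2}\leq\tfrac1{64}a^{-10}-\tfrac1{16}a^{-10}
\leq-\tfrac14a^{-20}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}~\ref{it:nothing}]
Consider a solution for any locally integrable Hamiltonian. By
Lemmas~\ref{lem:excess} and~\ref{lem:decay}, $\Psi$ is absolutely continuous along
it, with derivative at most $-2/n$ at almost all times at which it exceeds $1/a$.
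Hence
\[
\dist(\rho(T),\one/n)\leq\Psi(\rho(T))\leq\max\{1/a,\ \Psi(\rho(0))-2T/n\}.
\]
Both claims follow, since $\Psi\leq2$ and $\Psi(\one/n)=0$.
\end{proof}

\subsection{Cooling Limits}

We measure cooling by the largest eigenvalue $\|\rho\|_\infty$, which is the best
overlap of $\rho$ with a pure state. The dynamic and the static \emph{cooling
limit} are
\begin{align*}
c_{\sf dyn}&=\sup\{\|\rho\|_\infty:\rho\in\reach(\one/n)\},\\
c_{\sf stat}&=\sup\{\|\rho\|_\infty:\rho\text{ is a state with }
(\iu\ad_H+L)(\rho)=0\text{ for some Hermitian }H\}.
\end{align*}
The second is an instance of the optimization over stabilizable states considered
in~\cite{SGB13}.

\begin{corollary}\label{cor:cooling}
Fix $0<\delta<\frac12$. For each of the two cooling limits it is NP-hard to
distinguish values at least $1-\delta$ from values at most $\delta$. In particular,
unless $\mathrm P=\mathrm{NP}$, neither can be approximated in polynomial time
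within a constant factor, or with a constant additive error below $\frac12$.
\end{corollary}

\begin{proof}
By adding unused variables to the formula we may assume $2\varepsilon\leq\delta$.
If the formula is not satisfiable, the proof of
Theorem~\ref{thm:main}~\ref{it:nothing} applies to all Hamiltonians and in
particular to fixed points. So both limits are at most
$1/n+\varepsilon\leq\delta$.

If it is satisfiable, then $c_{\sf dyn}\geq1-\varepsilon$ by
Theorem~\ref{thm:main}~\ref{it:all}. For the static limit take $U$ as in
Lemma~\ref{lem:chain}, put $H=U\diag(1,\dots,n)U^*$, and let $\rho_s$ be a
stationary state for the Hamiltonian $sH$. Any limit point $\rho$ as $s\to\infty$
commutes with $H$, so $\rho=U\diag(\lambda)U^*$. The diagonal of $U^*[H,\rho_s]U$
vanishes, and hence so does that of $U^*L(\rho_s)U$. In the limit we get
$L_U\lambda=0$, that is, $\lambda=\pi$. Therefore
$c_{\sf stat}\geq\pi_1\geq1-\varepsilon$.
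\end{proof}

\begin{remark}
Unless $\mathrm P=\mathrm{NP}$, one cannot demand approximate controllability in
Theorem~\ref{thm:main}~\ref{it:all} while keeping~\ref{it:nothing}. Indeed, the
Lindblad terms of an approximately controllable system have a common eigenvector.
In case~\ref{it:nothing} they have none, because a common eigenvector makes a
vertex of the simplex stationary for~\eqref{eq:R}. A common eigenvector exists if
and only if the matrices $[V_k,V_l]A$, with $A$ in the unital algebra generated by
the Lindblad terms, have a common kernel vector, cf.~\cite{Shemesh84}. This can be
tested in polynomial time.
\end{remark}

\section{Controllability}\label{sec:control}

By the preceding remark, approximate controllability requires a different
construction. We will arrange that lazy subspaces of all dimensions exist
automatically, except for one range of dimensions which encodes the problem.

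\subsection{Encoding Bilinear Equations}

It is known that spaces of invariant subspaces can be arbitrary projective
varieties~\cite{Reineke13}. The following result is in the same spirit, and its
second step is a variant of the standard passage from tuples to pairs of matrices.

\begin{theorem}\label{thm:universal}
Let $A_1,\dots,A_t\in\C^{m\times m}$. There are explicit Lindblad terms, each entry
of which is a fixed integer or an entry of some $A_\ell$, such that the following
are equivalent.
\begin{enumerate}[(i)]
\item The system~\eqref{eq:B} is approximately controllable.
\item\label{it:bilinear} There are non-zero $x,y\in\C^m$ with
$\langle y|A_\ell|x\rangle=0$ for all $\ell$.
\end{enumerate}
One can take $t+4$ terms in dimension $n=12m+11$. Alternatively, for any $k\geq3$
with $k(k-1)\geq t+2$, one can take two terms in dimension $n=4k(m+1)-1$.
\end{theorem}

\begin{proof}
\emph{Step 1.} On $\mathcal H=(\C^2\otimes\C^m)\oplus\C^m\oplus\C^{m+3}$ define
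\[
W_1=(\diag(1,2)\otimes\one)\oplus0\oplus\diag(3,\dots,m+5),\qquad
W_2=(\sigma_x\otimes\one)\oplus0\oplus K .
\]
Here $\sigma_x$ swaps the two basis vectors of $\C^2$, and $K$ permutes the first
$m+2$ basis vectors cyclically and maps the last one to the first. Let $W_{2+\ell}$
map $e_1\otimes x$ to the vector $A_\ell x$ in the second summand, and let it
vanish on the orthocomplement of $e_1\otimes\C^m$.

A common invariant subspace splits along the eigenspaces of $W_1$. Hence the common
invariant subspaces are exactly the spaces
\[
(\C^2\otimes S_1)\oplus S_2\oplus S_3,\qquad
A_\ell S_1\subseteq S_2\text{ for all }\ell,
\]
where $S_3$ is spanned by the first $0$, $m+2$ or $m+3$ basis vectors. The first
two summands realize the dimensions $0,\dots,m$ (take $S_1=0$) and
$m,m+2,\dots,3m$ (take $S_2=\C^m$). Adding $\dim S_3$ we obtain every dimension
from $0$ to $\dim\mathcal H=4m+3$, except possibly $m+1$.

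A subspace of dimension $m+1$ must have $S_3=0$ and $2\dim S_1+\dim S_2=m+1$. Then
$S_1\neq0$ and $S_2\neq\C^m$, and any non-zero $x\in S_1$ and $y\in S_2^\perp$
satisfy~\ref{it:bilinear}. Conversely, given such $x$ and $y$, take $S_1=\C x$ and
$S_2=y^\perp$. So the $W_j$ have common invariant subspaces of all dimensions if
and only if~\ref{it:bilinear} holds.

\emph{Step 2.} Let $C$ be the cyclic shift on $\C^k$ and $N$ the nilpotent Jordan
block of size $k-1$. The matrix $C$ has $k(k-1)$ zero entries. Choose distinct
matrix units $E_1,\dots,E_{t+2}$ at these positions, and on
$(\C^k\otimes\mathcal H)\oplus\C^{k-1}$ put
\[
V_1=(\diag(1,\dots,k)\otimes\one)\oplus0,\qquad
V_2=\Big(C\otimes\one+\sum_{j=1}^{t+2}E_j\otimes W_j\Big)\oplus N .
\]
A lazy subspace splits along the eigenspaces of $V_1$, so it is invariant under
each block of $V_2$ separately. The identity blocks force its $k$ components in
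$\mathcal H$ to coincide. The lazy subspaces are therefore exactly
\[
(\C^k\otimes S)\oplus\ker N^i,\qquad 0\leq i\leq k-1,
\]
with $S$ invariant under all $W_j$. Their dimensions are $k\dim S+i$. By Step~1,
all dimensions occur if and only if~\ref{it:bilinear} holds.

On a lazy subspace of dimension at least two, $V_1$ is not scalar if $S\neq0$, and
$V_2$ is not scalar if $S=0$. Since $k\geq3$, a vector spanning $\ker N$ is a
common eigenvector which is not an eigenvector of $V_2^*$. Now
Proposition~\ref{prop:lazy} gives the equivalence.

For the version with $t+4$ terms take $k=3$, omit the sum from $V_2$, and add the
terms $(\one\otimes W_j)\oplus0$. The lazy subspaces and the argument are the same.
\end{proof}

Applying this to the matrices of Lemma~\ref{lem:gap} we obtain:

\begin{corollary}\label{cor:two}
Deciding approximate controllability of~\eqref{eq:B} is NP-hard, even for two
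rational Lindblad terms of which one is diagonal.
\end{corollary}

\subsection{Absence of a Rank Condition}

\begin{definition}
A \emph{polynomial criterion} for $r$ Lindblad terms in dimension $n$ is a Boolean
combination of finitely many conditions $f_i=0$ and $f_i>0$, where the $f_i$ are
real polynomials in the real and imaginary parts of the entries of
$V_1,\dots,V_r$. Its \emph{degree} is the largest degree of an $f_i$.
\end{definition}

There is no restriction on the number of polynomials or on their coefficients.
Rank conditions are polynomial criteria of low degree. For instance, the system Lie
algebra of~\eqref{eq:B} consists of real matrices of size $n^2$, so it is spanned
by brackets of length at most $n^4$. As $L$ is quadratic in the Lindblad terms, any
condition on the dimension of this algebra is expressed by minors of degree at most
$2n^8$. Similar bounds hold for the dimensions of the associative algebra generated
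by the $V_k$ and of its commutant.

\begin{theorem}\label{thm:degree}
Let $m\geq2$, and let either $n=12m+11$ and $r=n^2$, or $n=4(m+1)^2-1$ and $r=2$.
Any polynomial criterion which holds exactly when~\eqref{eq:B} is approximately
controllable has degree at least $2^{m-1}$.
\end{theorem}

\begin{proof}
Write $x=(x_0,\dots,x_{m-1})$ and $w=\bar y$. For $(\alpha,\beta)\in\R^2$ consider
the $t=\binom m2+m$ bilinear equations
\begin{gather*}
x_iw_j=x_jw_i\quad(i<j),\qquad x_1w_0=\alpha x_0w_0,\\
x_{i+1}w_0=x_iw_i\quad(1\leq i\leq m-2),\qquad \beta x_0w_0=x_{m-1}w_{m-1}.
\end{gather*}
For non-zero $x$ and $w$ the first group says that they are proportional, so we may
assume $w=x$. If $x_0=0$, the other equations force $x=0$. With $x_0=1$ they give
$x_i=\alpha^{2^{i-1}}$ for $i\geq1$. Hence a non-zero solution exists exactly on
the curve $\beta=\alpha^{2^{m-1}}$.

Apply Theorem~\ref{thm:universal}, filling up with zero terms in the first case and
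taking $k=m+1$ in the second. We get Lindblad terms which depend affinely on
$(\alpha,\beta)$, and the system is approximately controllable exactly on the
curve. Restrict the polynomials of the criterion to this plane and disregard those
which become zero.

Suppose that none of the remaining ones vanishes on the whole curve. Then each has
finitely many zeros on it, so at some point of the curve none of them vanishes.
Their signs are constant near that point, and the criterion holds on an open subset
of the plane, a contradiction. So some non-zero restriction vanishes on the curve.
It is then divisible by $\beta-\alpha^{2^{m-1}}$, and its degree is at least
$2^{m-1}$.
\end{proof}

\subsection{Rate Equations}

Hardness of approximate controllability does not depend on coherences within the
Lindblad terms. To a directed graph on $\{1,\dots,n\}$ associate the terms
$|i\rangle\langle j|$ for all arcs $j\to i$, together with the dephasing terms
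$|i\rangle\langle i|$ for all nodes. The following proof adapts the reduction from
\textsc{clique} to the partially ordered knapsack problem~\cite{JN83}.

\begin{proposition}\label{prop:rate}
For the systems associated to directed graphs, deciding approximate controllability
is NP-complete.
\end{proposition}

\begin{proof}
Call a set of nodes \emph{closed} if no arc leaves it. The lazy subspaces are the
coordinate subspaces of closed sets, and on each one of dimension at least two some
dephasing term is not scalar. By Proposition~\ref{prop:lazy}, the system is
approximately controllable if and only if some sink has an incoming arc and there
are closed sets of all sizes. So the problem lies in NP.

Take an undirected graph with $s$ vertices and at least $h=\binom k2$ edges, where
$2\leq k\leq s$. It is NP-hard to decide whether it has a $k$-clique~\cite{GJ79}.
Put $b=s+1-k$ and $d=hb+k$. Create a sink for each vertex. For each edge create a
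directed cycle on $b$ nodes, with arcs from the cycle to the two endpoints. The
closed sets of this part have the sizes $jb+i$, where $j$ edges have all their
endpoints among $i$ vertices. These sizes include $0,\dots,s$ and every $jb+s$, so
consecutive ones differ by at most $b$.

Add a separate directed cycle on $d+1$ nodes and a directed path on $b$ further
nodes leading into it. The non-empty closed sets of this part have the sizes
$d+1,\dots,d+1+b$. Hence all sizes greater than $d$ occur in the whole graph.

If there is a $k$-clique, then for $1\leq j\leq h$ all sizes from
$jb+k=(j-1)b+s+1$ to $jb+s$ occur, and thus all sizes up to $d$. Conversely, a
closed set of size $d$ avoids the long cycle and the path, so $jb+i=d$. As
$(h-1)b+s=d-1$, we have $j\geq h$ and $i\leq k$. This is only possible if the $i$
vertices form a $k$-clique.
\end{proof}

\section{Conclusions}

Fast unitary control reduces an open Markovian system to a controlled Markov chain
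on its eigenvalues. We have shown that this reduction leaves the following problems
intractable in the worst case:
\begin{enumerate}[(1)]
\item \emph{Reachability:} By Theorem~\ref{thm:main} it is NP-hard to tell whether
the reachable set is nearly dense or nearly a point.
\item \emph{Coolability:} By Corollary~\ref{cor:cooling}, unless
$\mathrm P=\mathrm{NP}$, no efficient algorithm estimates the cooling limit with a
worst-case error smaller than that of always answering $\frac12$.
\item Approximate \emph{Controllability:} It is NP-hard to decide by
Corollary~\ref{cor:two}. By Theorem~\ref{thm:degree} it is not characterized by any
polynomial criterion whose degree grows polynomially in $n$.
\end{enumerate}
The proof of Theorem~\ref{thm:main} uses many Lindblad terms, and we do not know
whether a bounded number suffices for such a gap. We have not tried to optimize the
exponent $1/22$.

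\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\caption{Overview of the results, all for fast and full unitary control. The degree
bounds hold for infinitely many $n$.}\label{tab:summary}
\smallskip
\begin{tabular}{llll}
\hline\hline
Question & Lindblad terms & Result & Reference\\
\hline
nearly all or nearly nothing reachable & at most $n^2$ & NP-hard
 & Thm.~\ref{thm:main}\\
cooling limit $\geq1-\delta$ or $\leq\delta$ & at most $n^2$ & NP-hard
 & Cor.~\ref{cor:cooling}\\
approx.\ controllable & two & NP-hard & Cor.~\ref{cor:two}\\
approx.\ controllable & matrix units & NP-complete & Prop.~\ref{prop:rate}\\
degree of a controllability criterion & $n^2$ & $2^{\Omega(n)}$
 & Thm.~\ref{thm:degree}\\
degree of a controllability criterion & two & $2^{\Omega(\sqrt n)}$
 & Thm.~\ref{thm:degree}\\
\hline\hline
\end{tabular}
\end{table}

\appendix
\section{Proof of Lemma~\ref{lem:gap}}\label{app:gap}

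Write $x=(x_0,\dots,x_{m-1})$ and $w=\bar y$. Let $A_1,\dots,A_t$ be the matrices
of the bilinear forms
\[
x_iw_j-x_jw_i\quad(i<j),\qquad x_iw_i-x_0w_0\quad(i\geq1),\qquad
(x_0+x_i+x_j+x_k)\,w_0 ,
\]
with one form of the last kind for each clause $\{i,j,k\}$. Then $t\leq m^3$, and
each $A_\ell$ has at most four non-zero entries, all equal to $\pm1$. So the
matrices $B_\ell=A_\ell/(2m^2)$ satisfy $\sum_\ell B_\ell^*B_\ell\leq\one$. If the
signs $s_i$ satisfy the formula, all forms vanish at
$x=w=(1,s_1,\dots,s_{m-1})/\sqrt m$.

Now let the formula be unsatisfiable, let $x,y$ be unit vectors, and define
$\eta\geq0$ by $\eta^2=\sum_\ell|\langle y|A_\ell|x\rangle|^2$. Lagrange's identity
gives
\[
1-|\langle x|w\rangle|^2=\sum_{i<j}|x_iw_j-x_jw_i|^2\leq\eta^2 .
\]
After changing the phase of $w$ we thus have $\|x-w\|\leq\sqrt2\,\eta$. Replacing
$w$ by $x$ in the other forms yields
\[
|x_i^2-x_0^2|\leq3\eta,\qquad |(x_0+x_i+x_j+x_k)\,x_0|\leq4\eta
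\]
for all variables and all clauses, respectively. The first bound and $\|x\|=1$
imply $|x_0|^2\geq\frac1m-3\eta$. Choose signs $s_i$ with
$|x_i+s_ix_0|\geq|x_0|$. Then $|x_0|\,|x_i-s_ix_0|\leq3\eta$, and so every clause
satisfies
\[
|1+s_i+s_j+s_k|\,|x_0|^2\leq13\eta .
\]
Some clause is violated, and for it the first factor is at least $2$. Hence
$\frac2m-6\eta\leq13\eta$, which gives $\eta\geq\frac1{10m}$. Dividing $\eta^2$ by
$4m^4$ proves the claim. \qed

\end{document}
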